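# Approximation Bounds for Cooperative Cuts without Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jegelka & Bilmes (2011) approximate minimum cooperative cut within a factor $\min\{|\Delta_s|,|\Delta_t|\}\le n/2$, where $\Delta_s$ and $\Delta_t$ are the tails and heads of an optimal cut. Their argument rests on the duality theory and algorithms of polymatroidal network flows. We prove the same theorem by showing that their surrogate problem is the unconstrained minimization of one explicit submodular function. The proof uses no flows, duality or relaxation. We also shorten the proof of their $\Omega(\sqrt{m/\log m})$ lower bound.

## 1. Introduction

A most probable explanation (MPE) for a distribution $p(x)\propto\exp(-E(x))$ is a minimizer of the energy $E$. Jegelka & Bilmes (2011) study binary models in which a labeling determines a cut in a graph, and the energy is a submodular function of the cut edges. MPE then becomes the *cooperative cut* problem.

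Their main result (their Theorem 3) says that a certain surrogate cost, which can be minimized exactly in polynomial time, yields a bounded approximation factor. Most of the work lies in the exact minimization. They identify the surrogate with a convolution of capacities, apply the maxflow-mincut theorem for polymatroidal networks (Lawler & Martel, 1982; Lovász, 1983), and run a layered augmenting path algorithm (Tardos et al., 1986). That algorithm repeatedly calls submodular function minimization (SFM). The journal version (Jegelka & Bilmes, 2017) takes the same route.

We show that a single call to SFM does the whole job. The idea is to optimize over an arbitrary set of "reached" edges instead of over cuts. This removes the constraint and makes the objective submodular. Section 2 gives the proof. Section 3 treats the other theorem of their paper, the lower bound (their Theorem 7).

### 1.1. The cut model

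Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $n$ nodes, $m$ edges and terminals $s\ne t$. A *cut* is a set of edges that meets every $(s,t)$-path. The cost $f:2^{\mathcal E}\to\mathbb R_+$ is given by an oracle. It satisfies $f(\emptyset)=0$, is nondecreasing, and is submodular:
$$f(A)+f(B)\ge f(A\cap B)+f(A\cup B).$$
In particular, $f$ is subadditive. The cooperative cut problem is
$$\min f(C)\quad\text{s.t. } C \text{ is a cut}. \tag{1}$$

An *assignment* of $C\subseteq\mathcal E$ is a family $(C_v)_{v\in\mathcal V}$ with union $C$, where $C_v$ consists of edges incident to $v$. The surrogate cost is
$$\hat f(C)=\min_{\text{assignments of }C}\ \sum_{v\in\mathcal V} f(C_v).$$
Jegelka & Bilmes take the $C_v$ to be disjoint. This gives the same minimum, because $f$ is nondecreasing. The surrogate problem is
$$\min \hat f(C)\quad\text{s.t. } C \text{ is a cut}. \tag{2}$$

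### 1.2. Preliminaries and notation

We write $\delta^-v$ and $\delta^+v$ for the edges entering and leaving $v$. A cut is *minimal* if no proper subset of it is a cut.

We use one result without proof, and only for the running time.

**SFM** (Schrijver, 2000; Iwata et al., 2001). *Given a value oracle for a submodular function on the subsets of an $m$-element set, an unconstrained minimizer can be found with $\mathrm{poly}(m)$ oracle calls and arithmetic operations.*

We also need an elementary fact. It is known (Lovász, 1983; see also Chen et al., 2023), and we include its proof.

**Lemma 1.** *Let $p$ and $q$ be submodular, with $p$ nondecreasing and $q$ nonincreasing. Then $\mu=\min\{p,q\}$ is submodular.*

*Proof.* Take sets $A,B$. If the same function attains the minimum at both, apply its submodularity and the fact that it is at least $\mu$ everywhere. Otherwise, after possibly swapping $A$ and $B$,
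$$\mu(A)+\mu(B)=p(A)+q(B)\ge p(A\cap B)+q(A\cup B)\ge\mu(A\cap B)+\mu(A\cup B).\qquad\square$$

## 2. Algorithm

### 2.1. An unconstrained objective

Think of a set $A\subseteq\mathcal E$ as the edges reached from $s$. Each node must block either its reached incoming edges or its unreached outgoing edges. The source must do the latter, and the sink the former. The total price is
$$g(A)=f(\delta^+s\setminus A)+f(\delta^-t\cap A)+\sum_{v\ne s,t}\min\bigl\{f(\delta^-v\cap A),\ f(\delta^+v\setminus A)\bigr\}. \tag{3}$$

As a function of $A$, the term $f(\delta^-v\cap A)$ is nondecreasing and submodular. The term $f(\delta^+v\setminus A)$ is nonincreasing, and it is submodular because complementation exchanges unions and intersections. By Lemma 1, **$g$ is submodular**.

Let $C_v(A)$ be the edge set that $v$ pays for in (3), with ties broken arbitrarily, and let $C(A)=\bigcup_v C_v(A)$.

> **Algorithm 1.** Find a minimizer $A$ of $g$ by SFM, and return $C(A)$.

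Evaluating $g$ takes fewer than $2n$ queries to $f$, so the algorithm runs in polynomial time.

### 2.2. Equivalence

The next lemma translates between edge sets and cuts.

**Lemma 2.**

*(a) For every $A\subseteq\mathcal E$, the set $C(A)$ is a cut, and $\hat f(C(A))\le g(A)$.*

*(b) For every cut $C$, there is a set $A\subseteq\mathcal E$ with $g(A)\le\hat f(C)$.*

*Proof.* (a) The sets $C_v(A)$ form an assignment of $C(A)$ with cost $g(A)$, which gives the inequality. Suppose that a simple $(s,t)$-path avoids $C(A)$. Then its first edge is in $A$ and its last edge is not. So it enters some inner node $v$ through $\delta^-v\cap A$ and leaves through $\delta^+v\setminus A$. One of these two sets is $C_v(A)$, a contradiction.

(b) Let $(C_v)$ be an optimal assignment of $C$. Let $X$ be the set of nodes reachable from $s$ after deleting $C$, so that $s\in X$ and $t\notin X$. Put
$$A=\bigcup_{u\in X}(\delta^+u\setminus C_u).$$
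For $v\in X$, this definition gives $\delta^+v\setminus A\subseteq C_v$.

For $v\notin X$, we have $\delta^-v\cap A\subseteq C_v$. Indeed, an edge $(u,v)\in A$ has $u\in X$, so it lies in $C$. It does not lie in $C_u$, so it lies in $C_v$.

Thus the term of each node $v$ in (3) is at most $f(C_v)$, and summing gives $g(A)\le\hat f(C)$. $\square$

### 2.3. Approximation factor

Let $C^*$ be an optimal cut for Problem (1). Since $f$ is nondecreasing, we may take $C^*$ to be minimal; only the second inequality below needs this. Let $\Delta_s$ be the set of tails and $\Delta_t$ the set of heads of the edges in $C^*$.

**Theorem 3** (Jegelka & Bilmes, 2011). *Problem (2) can be solved exactly in polynomial time, and each of its optimal solutions $\widehat C$ satisfies*
$$f(\widehat C)\le\min\{|\Delta_s|,|\Delta_t|\}\,f(C^*)\le\frac n2\,f(C^*).$$

*Proof.* If $A$ minimizes $g$, then by Lemma 2 the cut $C(A)$ satisfies $\hat f(C(A))\le g(A)\le\hat f(C)$ for every cut $C$. So Algorithm 1 solves Problem (2).

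For any optimal solution $\widehat C$,
$$f(\widehat C)\le\hat f(\widehat C)\le\hat f(C^*)\le\sum_{v\in\Delta_s}f(C^*\cap\delta^+v)\le|\Delta_s|\,f(C^*).$$
The four steps use subadditivity, optimality of $\widehat C$, the assignment of each edge to its tail, and monotonicity. Assigning each edge to its head gives the factor $|\Delta_t|$.

Finally, let $X$ be the set of nodes reachable from $s$ after deleting $C^*$. The edges leaving $X$ form a cut contained in $C^*$, so by minimality they are all of $C^*$. Hence $\Delta_s\subseteq X$ and $\Delta_t\subseteq\mathcal V\setminus X$, and one of these sets has at most $n/2$ nodes. $\square$

The same proof covers undirected graphs. Read both $\delta^+v$ and $\delta^-v$ as the edges incident to $v$, and let $\Delta_s,\Delta_t$ be the endpoints of $C^*$ on its two sides.

### 2.4. Discussion

The chain of inequalities in Theorem 3 is the estimate of Jegelka & Bilmes, stated without capacities. The simplification lies in Eq. (3) and Lemma 2. They replace the convolution identity, the polymatroidal maxflow-mincut theorem and the augmenting path algorithm. We do not claim a better running time: Algorithm 1 makes one SFM call on all edges, whereas the flow algorithm makes many calls on node neighborhoods.

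Polymatroidal flows are known to be equivalent to submodular flows (Schrijver, 2003, Section 60.3b). Chekuri et al. (2012) give other proofs of their maxflow-mincut theorem, which pass through the dual linear program and the Lovász extension. Closest to Eq. (3) are the *polymatroidal cut functions* of Chen et al. (2023), who use them for hypergraph partitioning and relate them to polymatroidal flows. Each minimum in (3) is such a function, on the edges incident to one node. We have not found the direct reduction of Lemma 2 in earlier work.

SFM alone does not solve Problem (2): that problem is constrained, and $\hat f$ is in general not submodular (Jegelka & Bilmes, 2017). Eq. (3) removes both obstacles. On the other hand, every exact algorithm for Problem (2) can perform SFM, so this ingredient, shared with the original proof, is unavoidable. To see this, let $\psi$ be submodular on a set $U$ with $\psi(\emptyset)=0$. Choose $M\ge0$ with $M\ge\psi(U\setminus\{u\})-\psi(U)$ for all $u$, so that $\psi(S)+M|S|$ is nondecreasing. Take a path $s\to u\to t$ for each $u\in U$. Put this cost on the edges leaving $s$, and add a weight $M$ for each edge entering $t$. Then $\hat f=f$, and the minimal cuts have costs $\psi(S)+M|U|$ for $S\subseteq U$.

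## 3. Hardness

For the lower bound we keep the instance of Jegelka & Bilmes, which builds on the hidden-set method of Goemans et al. (2009) and Svitkina & Fleischer (2008). The detailed proof in (Jegelka & Bilmes, 2017) first determines the most informative query size and then applies a Chernoff bound. A count of subsets replaces both steps.

**Theorem 4** (Jegelka & Bilmes, 2011). *No algorithm with polynomially many queries to $f$ approximates Problem (1) within a factor $o(\sqrt{m/\log m})$. This includes randomized algorithms with constant success probability.*

*Proof.* For positive integers $r$ and $b$, join $s$ to $t$ by $\ell=rb$ internally disjoint paths of $6r$ edges each, so that $m=6r^2b$. Form a cut $R$ by choosing one edge from each path, uniformly and independently. Define
$$h(Q)=\min\{|Q|,\ell\},\qquad f_R(Q)=\min\bigl\{|Q\setminus R|+\min\{|Q\cap R|,b\},\ \ell\bigr\}.$$
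Both functions vanish on $\emptyset$ and are nondecreasing. They are submodular by Lemma 1, applied with constant $q$. Moreover, $f_R\le h$, $f_R(R)=b$, and $h(C)=rb$ for every cut $C$.

Consider an algorithm that makes at most $N$ queries. Fix its random bits, run it on $h$, and count its output as one more query. For each query $Q$, fix a subset $S\subseteq Q$ of size $h(Q)\le\ell$. These sets do not depend on $R$. If $|S\cap R|<b$, then
$$h(Q)=|S|=f_R(S)\le f_R(Q)\le h(Q).$$
Any $b$ given edges all lie in $R$ with probability at most $(6r)^{-b}$. Since $\binom{\ell}{b}\le(e\ell/b)^b$,
$$\Pr[f_R(Q)\ne h(Q)]\le\binom{\ell}{b}(6r)^{-b}\le(e/6)^b<2^{-b}.$$
So, except with probability at most $(N+1)2^{-b}$, the run on $f_R$ is identical to the run on $h$, and any cut it returns costs $rb=r\,f_R(R)$. Averaging over the random bits, there is a fixed $R$ on which the algorithm beats the factor $r$ with probability at most $(N+1)2^{-b}$.

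Now let $N\le m^c$ for a constant $c\ge1$, and choose $b=\lceil4c\log_2r\rceil$. For large $r$ we have $m\le r^3$, so this probability is at most $(r^{3c}+1)r^{-4c}$, which tends to $0$. Finally, $r=\sqrt{m/(6b)}=\Omega(\sqrt{m/\log m})$. $\square$

## References

Chekuri, C., Kannan, S., Raja, A., and Viswanath, P. Multicommodity flows and cuts in polymatroidal networks. In *Proc. ITCS*, 2012. arXiv:1110.6832.

Chen, A., Orecchia, L., and Tani, E. Submodular hypergraph partitioning: Metric relaxations and fast algorithms via an improved cut-matching game. arXiv:2301.08920, 2023.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *Proc. SODA*, 2009.

Iwata, S., Fleischer, L., and Fujishige, S. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48(4):761–777, 2001.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *Proc. ICML*, 2011.

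Jegelka, S. and Bilmes, J. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017. arXiv:1402.0240.

Lawler, E. L. and Martel, C. U. Computing maximal "polymatroidal" network flows. *Mathematics of Operations Research*, 7(3):334–347, 1982.

Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, 1983.

Schrijver, A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2):346–355, 2000.

Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

Svitkina, Z. and Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. In *Proc. FOCS*, 2008. arXiv:0805.1071.

Tardos, É., Tovey, C. A., and Trick, M. A. Layered augmenting path algorithms. *Mathematics of Operations Research*, 11(2), 1986.
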